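# The Frank–Wolfe theorem for cubic functions on asymptotically linear sets: three exceptional orders of contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Cárcamo proved that a quadratic function bounded below on a closed, convex, asymptotically linear set attains its infimum. On polyhedra this is known also for cubic functions. We study how far the two theorems can be combined. A semialgebraic set in their class has the cubic attainment property if and only if it coincides with a polyhedron outside a ball. The property also fails on $C\times\mathbb R_+$ for every smooth convex body $C$ of dimension at least two. However, it holds on $C\times\mathbb R^m_+$ whenever the convex body $C$ has polyhedral tangent cones and none of $2,3,4$ is a critical order of contact with them. No number can be removed from this list: for every $p>2$ we construct a strictly convex planar body $S_p$ such that, for $m\ge2$, the set $S_p\times\mathbb R^m_+$ has the property exactly when $p\notin\{3,4\}$. For a family of infinite polygons indexed by $p>1$, the exceptions are exactly $2,3,4$.

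**Key words.** Frank–Wolfe theorem, Cubic programming, Asymptotically linear set, Order of contact.

**Mathematics subject classification.** Primary: 90C26, 90C30, 52A10, 52A20.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f$ be a polynomial. We are concerned with the existence of solutions to

$$\mu\doteq\inf_{z\in K}f(z).\tag{1}$$

We say that $K$ has property $(FW_d)$ if (1) has a solution whenever $\deg f\le d$ and $\mu$ is finite.

Frank and Wolfe [7] proved $(FW_2)$ for polyhedra, and Eaves [5] characterized solvability through recession directions. Flores-Bazán and Cárcamo [6, Theorem 4.1] extended both results to convex asymptotically linear sets; see [3] for a related approach. Kummer [10] had obtained $(FW_2)$ for the sum of a compact set and a polyhedral cone, and Martínez-Legaz, Noll and Sosa [13] showed that the cone must be polyhedral. Other extensions for quadratic objectives allow one convex quadratic constraint [12], one convex polynomial constraint [11], or integer variables [4].

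In a different direction, Andronov, Belousov and Shironin [1] proved $(FW_3)$ for polyhedra. Klatte [8] gave a detailed proof and discussed it together with Kummer's theorem. Degree four is impossible: in suitable affine coordinates, the classical example $(xt-1)^2+x^2$ rules out $(FW_4)$ on every unbounded closed convex set of dimension at least two. Thus degree three is the only possible improvement in the degree of the objective in [6]. A non-polyhedral existence theorem for cubics was published by Nghi and Tam [14]. We could not consult its text, so we make no detailed comparison with it, and we claim no priority for the bare fact that $(FW_3)$ can fail on an asymptotically linear set.

We prove three results.

* **An obstruction.** On a convex asymptotically linear set, $(FW_3)$ forces a dense local linearity of the support function (Theorem 3.2). No regularity is assumed. This excludes the cylinders over all smooth convex bodies of dimension at least two, and it characterizes $(FW_3)$ among semialgebraic convex asymptotically linear sets (Corollaries 3.3 and 3.4).
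* **An existence theorem.** If a convex body $C$ has polyhedral tangent cones, then $(FW_3)$ can fail on $C\times\mathbb R^m_+$ only through a contact of order $2$, $3$ or $4$ with one of these cones. The order $3$ requires $m\ge2$ (Theorem 4.4).
* **Sharp examples.** Each of these orders does produce a failure. All other orders are harmless in our families, which include strictly convex bodies (Theorem 5.2).

We do not claim that the condition in Theorem 4.4 is necessary for an arbitrary convex body.

Section 2 fixes the notation and recalls the structure of asymptotically linear sets. Sections 3, 4 and 5 contain the three results, in the above order.

## 2 Basic notation and preliminary facts

We write co, int, ri and bd for convex hull, interior, relative interior and boundary. The recession cone of $K$ is $K^\infty$. A *cubic* is a polynomial of degree at most three. A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has only one supporting hyperplane. A *vertex* of a convex set is a point whose normal cone has nonempty interior. Property $(FW_3)$ clearly passes to affine images.

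**Theorem 2.1** ([1]; see [8]). *Every nonempty polyhedron has $(FW_3)$.*

Following [2, 6], $K$ is *asymptotically linear* if, whenever $z_k\in K$, $\|z_k\|\to\infty$, $z_k/\|z_k\|\to v$ and $\lambda>0$, one has $z_k-\lambda v\in K$ for large $k$. The next description is a short consequence of [6] and [13].

**Proposition 2.2.** *A nonempty closed convex set $K$ is asymptotically linear if and only if $K=C+D$, with $C$ compact and convex and $D$ a polyhedral cone. In that case $D=K^\infty$.*

*Proof.* Let $K=C+D$ with $D=\{z:\langle a_l,z\rangle\ge0,\ l=1,\dots,L\}$. Let $z_k=c_k+d_k$ and $v$ be as in the definition. Then $v\in D$, and $\langle a_l,d_k\rangle\to\infty$ whenever $\langle a_l,v\rangle>0$. Hence $d_k-\lambda v\in D$ for large $k$.

Conversely, let $K$ be asymptotically linear and $D=K^\infty$. Let $C_0$ consist of those $z\in K$ having least norm in $K\cap(z-D)$. For every $z\in K$, the least-norm point of $K\cap(z-D)$ belongs to $C_0$, so $K=C_0+D$.

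If $C_0$ contained a sequence with $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to v$, then $z_k-v$ would eventually be a shorter point of $K\cap(z_k-D)$. So $C_0$ is bounded, and we take for $C$ its closed convex hull.

By [6, Theorem 4.1], $K$ has $(FW_2)$. By [13, Theorem 2], the sum of a compact set and a closed convex cone has $(FW_2)$ only if the cone is polyhedral. $\square$

## 3 A necessary condition and the semialgebraic case

We first show that a convex function with no affine piece has an exact second-order contact with some polynomial lying above it. The bisection in Case 2 adapts an idea that goes back to Kneser's proof of the four-vertex theorem [9].

**Lemma 3.1.** *Let $h$ be convex on an open interval $I$ and affine on no nondegenerate subinterval. Then there exist $s_0\in I$ and a polynomial $Q$ of degree at most four such that*

$$Q''(s_0)>0,\quad Q(s_0)=h(s_0),\quad Q\ge h\ \text{ near }s_0,\quad \liminf_{s\to s_0}\frac{Q(s)-h(s)}{(s-s_0)^2}=0.\tag{2}$$

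*Proof.* **Case 1.** For no $a\in\mathbb R$ is $as^2-h(s)$ convex on a nondegenerate subinterval.

Fix $\alpha<\beta$ in $I$. Choose $a>0$ so large that $g(s)\doteq as^2-h(s)$ lies strictly below its chord at the midpoint of $[\alpha,\beta]$. Let $G$ be the largest convex minorant of $g$ on $[\alpha,\beta]$. It is continuous, it agrees with $g$ at the endpoints, and it is affine near every interior point where $G<g$. By the choice of $a$, it is not affine on the whole interval.

Let $E$ be the set of points of $(\alpha,\beta)$ near which $G$ is not affine. Then $E$ is nonempty and relatively closed, and $G=g$ on $E$. In particular, $E$ contains no nondegenerate interval.

Let $s\in E$. Replacing $h$ by a supporting affine function at $s$ gives a quadratic majorant of $G$ that touches $G$ at $s$. So the convex function $G$ is differentiable at $s$. It follows that $G$ is $C^1$ on $(\alpha,\beta)$ and that $E$ has no isolated points.

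For $N\in\mathbb N$, let $U_N$ be the set of $s\in E$ for which some $s'\in[\alpha,\beta]$ satisfies

$$0<|s'-s|<\frac1N,\qquad g(s')-G(s)-G'(s)(s'-s)<\frac{(s'-s)^2}{N}.$$

This set is open in $E$. It is also dense. Indeed, arbitrarily close to any point of $E$ there are $s<s'$ in $E$ with $(s,s')\cap E=\emptyset$, and for them the left side of the second inequality is zero. By Baire's theorem there is $s_0\in\bigcap_NU_N$. Then (2) holds for $Q(s)=as^2-G(s_0)-G'(s_0)(s-s_0)$.

**Case 2.** For some $a$, the function $as^2-h(s)$ is convex on an open subinterval.

On that subinterval $h'$ exists and is Lipschitz, nondecreasing and nonconstant. So it has a positive derivative somewhere. After translating and subtracting an affine function, we may work on an interval $J=[-\delta,\delta]$ inside it, where $2\kappa s^2\le h(s)\le as^2$ for some $\kappa>0$. Set

$$H(s)\doteq h(s)-2a\delta^{-2}s^4 .$$

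It suffices to find $s_0\in\operatorname{int}J$ and a quadratic $P$ satisfying (2) with $(P,H)$ in place of $(Q,h)$, since we may then take $Q=P+2a\delta^{-2}s^4$. Suppose that no such pair exists.

Call $(P,\alpha,\beta)$ a *bitangent* if $-\delta<\alpha<\beta<\delta$, $P$ is a quadratic with leading coefficient in $[\kappa,a]$, $P\ge H$ on $J$, and $P=H$ at $\alpha$ and $\beta$.

*A bitangent exists.* The function $k(s)=H(s)-\kappa s^2$ is positive for small $s\ne0$. It also satisfies $k(s)\le a\delta|s|$ on $J$ and $k(\pm\delta)<-a\delta^2$. Let $m_+(\ell)$ and $m_-(\ell)$ be the maxima of $k(s)-\ell s$ on $[0,\delta]$ and $[-\delta,0]$. For every $\ell$ at least one of them is positive, while $m_+(a\delta)=m_-(-a\delta)=0$. By continuity they have a common value $m_0>0$ for some $|\ell|\le a\delta$. This value is not attained at $0$ or $\pm\delta$, so $\kappa s^2+\ell s+m_0$ gives a bitangent.

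*Every bitangent yields another on a subinterval of at most half the length.* Let $\bar s=(\alpha+\beta)/2$. If $P(\bar s)=H(\bar s)$, take $(P,\alpha,\bar s)$. Otherwise put

$$A=\sup_{s\in J\setminus\{\bar s\}}\frac{H(s)-H(\bar s)-H'(\bar s)(s-\bar s)}{(s-\bar s)^2},\qquad \tilde P(s)=H(\bar s)+H'(\bar s)(s-\bar s)+A(s-\bar s)^2 .$$

We have $A\le a$, because $as^2-H$ is convex, and $\tilde P\ge H$ on $J$. The quadratic $\tilde P-P$ is nonnegative at $\alpha,\beta$ and negative at $\bar s$. Hence it is strictly convex, which gives $A>\kappa$, and it is positive outside $[\alpha,\beta]$.

Since $(\tilde P,\bar s)$ is not a pair of the required kind, the supremum $A$ is not approached as $s\to\bar s$. It is therefore attained at some $s'\ne\bar s$. From $\tilde P(s')=H(s')\le P(s')$ we get $s'\in[\alpha,\beta]$. Thus $\tilde P$, with the contact points $\bar s$ and $s'$, is the desired bitangent.

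We obtain bitangents $(P_i,\alpha_i,\beta_i)$ whose nested intervals shrink to a point $s_0\in\operatorname{int}J$. Along a subsequence the leading coefficients converge. Since $P_i$ is tangent to $H$ at $\alpha_i$, the $P_i$ then converge to a quadratic $P\ge H$ that is tangent to $H$ at $s_0$ and has $P''>0$.

By our supposition, there is $\theta>0$ such that $H\le P^-\doteq P-\theta(s-s_0)^2$ near $s_0$. For large $i$, the quadratic $P^--P_i$ is strictly concave and nonnegative at $\alpha_i,\beta_i$. Hence it is positive between these points. It is nonpositive at $s_0$, so $s_0\in\{\alpha_i,\beta_i\}$. But then $P^-$ and $P_i$ are both tangent to $H$ at $s_0$, and concavity gives $P^--P_i\le0$ everywhere. This is a contradiction. $\square$

For $K=C+D$ as in Proposition 2.2 and $v\in D\setminus\{0\}$, define

$$N_v\doteq\{\xi:\ \langle\xi,v\rangle=0,\ \langle\xi,d\rangle\le0\ \ \forall\,d\in D\},\qquad \sigma(\xi)\doteq\sup_{z\in K}\langle\xi,z\rangle=\max_{c\in C}\langle\xi,c\rangle\quad(\xi\in N_v).$$

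**Theorem 3.2.** *Let $K$ be a closed, convex, asymptotically linear set with $(FW_3)$, and let $v\in K^\infty\setminus\{0\}$. Let $\Omega_v$ be the set of points of $\operatorname{ri}N_v$ having a relative neighborhood on which $\sigma$ is linear. Then $\Omega_v$ is dense in $N_v$.*

*Proof.* **Step 1.** We show that every nondegenerate segment in $N_v$ contains a nondegenerate subsegment on which $\sigma$ is affine.

Otherwise Lemma 3.1 applies to some function $h(s)=\sigma(\xi+s\zeta)$ with $\xi,\zeta\perp v$. After an affine change of $s$, we may assume that $s_0=0$, that

$$Q(s)=q_0+q_1s+\tfrac14s^2+bs^3+b's^4,$$

and that the lower limit in (2) is realized along a sequence $s_k\downarrow0$. Consider the affine functions

$$x(z)=\langle\zeta,z\rangle-q_1,\qquad y(z)=q_0-\langle\xi,z\rangle,\qquad t(z)=\langle v,z\rangle/\|v\|^2 .$$

For some $\delta>0$, all points of $K$ satisfy

$$sx-y\le\tfrac14s^2+bs^3+b's^4\qquad\forall\,|s|\le\delta.\tag{3}$$

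Taking $s=0$ gives $y\ge0$. We claim that, for some $L>0$,

$$x^2\le y(1+8bx+Ly)\quad\text{on }K.\tag{4}$$

For $|x|\le\delta/2$, the choice $s=2x$ gives $y\ge x^2(1-8bx-16b'x^2)$. So on a range $|x|\le\delta_1$ we have $x^2\le2y$ and $x^2\le y(1+8bx+O(x^2))$, and these imply (4).

For $|x|\ge\delta_1$, fix $s_1\in(0,\delta]$ so small that the right side of (3) is at most $s_1\delta_1/2$ at $s=\pm s_1$. Then $y\ge s_1|x|/2$. Hence $x^2-8bxy\le Ly^2$ for large $L$, and (4) follows.

Now consider the cubic

$$f=yt^2-2xt+1+8bx+(L+1)y .$$

At a point of $K$ with $y=0$, (4) gives $x=0$, so $f=1$. Where $y>0$, (4) and the bound $yt^2-2xt\ge-x^2/y$ give $f\ge y$. Thus $f>0$ on $K$.

Choose $c_k\in C$ attaining $\sigma(\xi+s_k\zeta)$, and put $x_k=x(c_k)$, $y_k=y(c_k)$. Then

$$s_kx_k-y_k=\left(\tfrac14+o(1)\right)s_k^2 .$$

Since $x_k$ is bounded, $y_k\to0$, and then $x_k\to0$ by (4). For large $k$ the point $z_k=c_k+(2/s_k-t(c_k))v$ belongs to $K$, and

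$$f(z_k)=-4s_k^{-2}(s_kx_k-y_k)+1+o(1)\to0 .$$

This contradicts $(FW_3)$.

**Step 2.** We may assume $N_v\ne\{0\}$. In linear coordinates on the span of $N_v$, take any nondegenerate closed box $J\times B\subseteq\operatorname{ri}N_v$, where $J$ is an interval. By Step 1, for every $\omega\in B$ the function $\sigma(\cdot,\omega)$ is affine on a nondegenerate subinterval of $J$ with rational endpoints. For each such subinterval, the corresponding points $\omega$ form a closed set. Baire's theorem gives a smaller box on which $\sigma$ is affine in the first variable.

Repeating this for the other variables, we reach a box on which $\sigma$ is a multi-affine polynomial. Its Hessian is positive semidefinite with zero diagonal, hence zero. So $\sigma$ is affine on this box, and it is linear there by positive homogeneity. $\square$

**Corollary 3.3.** *Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex. If $C\times\mathbb R_+$ has $(FW_3)$, then $C$ is the closed convex hull of its vertices. In particular, $(FW_3)$ fails on $C\times\mathbb R_+$ for every smooth convex body $C\subseteq\mathbb R^n$, $n\ge2$.*

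*Proof.* For $v=(0,1)$ we have $N_v=\mathbb R^n\times\{0\}$, and $\sigma$ is the support function of $C$. If $\sigma=\langle\cdot,c\rangle$ on a nonempty open set, then $c\in C$ and this open set lies in the normal cone at $c$. So $C$ and the closed convex hull of its vertices have the same support function on a dense set, hence everywhere. A smooth body in dimension at least two has no vertex. $\square$

**Corollary 3.4.** *Let $K$ be nonempty, closed, convex, asymptotically linear and semialgebraic. The following assertions are equivalent:*

(a) *$K$ has $(FW_3)$;*

(b) *$K+\mathbb Rv$ is a polyhedron for every $v\in K^\infty\setminus\{0\}$;*

(c) *$K$ coincides with a polyhedron outside some ball.*

*Proof.* Write $K=C+D$ with $D=\{z:\langle a_l,z\rangle\ge0,\ l=1,\dots,L\}$. All three assertions hold if $D=\{0\}$, so assume $D\neq\{0\}$.

(a) $\Rightarrow$ (b): Let $\Lambda$ be the set of gradients of $\sigma$ on $\Omega_v$, taken in the span of $N_v$. It is countable, because the gradient is locally constant on $\Omega_v$. It is semialgebraic by the Tarski–Seidenberg theorem. Hence it is finite. Convexity, continuity and Theorem 3.2 give $\sigma=\max_{\lambda\in\Lambda}\langle\cdot,\lambda\rangle$ on $N_v$. Therefore the closed convex sets $C+(D+\mathbb Rv)$ and $\operatorname{co}\Lambda+(D+\mathbb Rv)$ have the same support function, and they coincide.

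(b) $\Rightarrow$ (c): Take nonzero generators $v_1,\dots,v_N$ of $D$ and a polytope $B\supseteq C$. The polyhedron

$$P=(B+D)\cap\bigcap_i(K+\mathbb Rv_i)$$

contains $K$. If $z\in P$ has large norm, then $z=b+\sum_j\lambda_jv_j$ with $b\in B$, all $\lambda_j\ge0$, and some $\lambda_i$ large. Write also $z+\tau v_i=c+d$ with $\tau\in\mathbb R$, $c\in C$, $d\in D$. If $\langle a_l,v_i\rangle=0$, then $\langle a_l,z-c\rangle=\langle a_l,d\rangle\ge0$. For the remaining $l$,

$$\langle a_l,z-c\rangle\ge\langle a_l,b-c\rangle+\lambda_i\langle a_l,v_i\rangle\ge0$$

once $\lambda_i$ exceeds a bound independent of $z$. Thus $z\in c+D\subseteq K$.

(c) $\Rightarrow$ (a): For large $R$, the set $K$ is the union of the compact set $K\cap[-R,R]^n$ and the polyhedra $K\cap\{\pm z_i\ge R\}$. Apply Theorem 2.1. $\square$

## 4 A sufficient condition: the orders 2, 3 and 4

### 4.1 The parametric problem

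We split a sequence into components of different sizes. Decompositions of this kind are standard, and we include the proof of the version we need.

**Lemma 4.1.** *Let $W$ be a polyhedral cone and $z_k\in W\setminus\{0\}$. Along a subsequence,*

$$z_k=\sum_{i=1}^dy_{i,k}w_i,\qquad y_{i,k}>0,\qquad y_{i+1,k}/y_{i,k}\to0,$$

*with fixed linearly independent vectors $w_1,\dots,w_d\in W$.*

*Proof.* By Carathéodory's theorem, a subsequence lies in a cone generated by linearly independent vectors of $W$. So we may assume that $W$ is an orthant and that all $z_k$ have the same support. We use induction on the size of this support.

Pass to a subsequence with $z_k/\|z_k\|\to w_1$, and let $y_{1,k}$ be the largest $y$ such that $z_k-yw_1\ge0$. Then $y_{1,k}/\|z_k\|\to1$, so the remainder $z_k-y_{1,k}w_1$ is $o(y_{1,k})$. Along a further subsequence, the remainder vanishes in a fixed coordinate where $w_1$ is positive.

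If the remainder is zero infinitely often, we are done. Otherwise apply the induction hypothesis to it. The resulting vectors vanish in that coordinate, so together with $w_1$ they are independent. $\square$

The next result shows that only four exponents govern the behavior of a cubic program under a small change of a parameter.

**Proposition 4.2.** *Let $T\subseteq\mathbb R^n$ be a polyhedral cone, and let $g$ be a cubic on $\mathbb R^n\times\mathbb R^m$ with $g(0,\cdot)\ge0$ on $\mathbb R^m_+$. Suppose that $\delta>0$, $x_k\in T$, $x_k\to0$, $t_k\in\mathbb R^m_+$ and $\eta_k\ge0$ satisfy*

$$g(x_k,t_k)+\eta_k\|t_k\|^2\le-\delta.\tag{5}$$

*Then there exist $u\in T$ and $r\in\{1,2,3,4\}$, with $r\ne3$ if $m=1$, such that:*

(a) *$\eta_k=O(\|x_k\|^r)$ along a subsequence;*

(b) *whenever $\varepsilon_j\downarrow0$ and $x'_j=\varepsilon_ju+o(\varepsilon_j^r)$, one has $\inf_{t\in\mathbb R^m_+}g(x'_j,t)\to-\infty$.*

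*Proof.* Let $G(\lambda,x,t)$ be the cubic form with $G(1,x,t)=g(x,t)$. Set

$$W=\mathbb R_+\times T\times\mathbb R^m_+,\qquad W_0=\mathbb R_+\times\{0\}\times\mathbb R^m_+ .$$

By homogeneity and continuity, $G\ge0$ on $W_0$.

**Step 1: the scales.** Apply Lemma 4.1 to write

$$(1,x_k,t_k)=\sum_iy_iw_i,\qquad w_i=(\lambda_i,u_i,v_i)\in W .$$

We omit the index $k$ in $y_i$. Let $e$ be the first index with $\lambda_e>0$, and normalize $\lambda_e=1$. Then $y_e\to1$.

By (5), $x_k\ne0$. So there is a first index $e'$ with $u_{e'}\ne0$, and $y_{e'}$ is comparable to $\|x_k\|$. In particular $e'>e$, and $w_i\in W_0$ for $i<e'$.

Call $i$ *large* if $i<e$, and *small* if $i\ge e'$. For small $i$ we have $y_i=O(\|x_k\|)$. For large $i$ we have $w_i=(0,0,v_i)$, $y_i\to\infty$ and $y_i=O(\|t_k\|)$. By linear independence, at most $m$ indices are large.

**Step 2: the dominant monomial.** Put $\Phi(Y)=G(\sum_iY_iw_i)$. By (5), $\Phi$ has monomials with negative coefficient. Along a subsequence, the same one of them takes the largest value at $y$. Denote it by $Y_aY_bY_c$, with $a\le b\le c$. Let $-\gamma$ be its coefficient, and let $M=y_ay_by_c$.

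The negative terms of $\Phi(y)$ are $O(M)$, so (5) yields

$$1=O(M),\qquad \eta_k\|t_k\|^2=O(M),\qquad\text{every monomial occurring in $\Phi$ is $O(M)$ at $y$}.\tag{6}$$

In particular, every monomial whose ratio to $M$ tends to infinity is absent from $\Phi$.

We claim that $c$ is small. Otherwise $w_a,w_b,w_c\in W_0$, so the restriction of $\Phi$ to the variables $Y_a,Y_b,Y_c$ is nonnegative on the orthant. The monomials in these variables that precede $Y_aY_bY_c$ lexicographically are the following:

* $Y_a^3,\ Y_a^2Y_b,\ Y_a^2Y_c,\ Y_aY_b^2$, if $a<b<c$;
* $Y_a^3,\ Y_a^2Y_c$, if $a<b=c$;
* $Y_a^3$, if $a=b<c$;
* none, if $a=b=c$.

All of them are absent by (6). So the lexicographically leading coefficient of the restriction is $-\gamma$. Such a polynomial takes negative values on the orthant, as one sees by giving its distinct variables the successive values $R^{16},R^4,R$ with $R$ large. This contradiction proves the claim.

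Since $y_c\to0$ and $1=O(M)$, the index $a$ is large. Therefore

$$\eta_ky_a^2=O(M).\tag{7}$$

**Step 3: a test for (b).** Suppose that $w=(\lambda,0,\hat t)\in W_0$, with $\lambda\ge1$, and $w'=(\lambda',u,t')\in W$ satisfy

$$\inf_{t\in\mathbb R^m_+}\Big[G\big(w+\varepsilon_jw'+(0,0,t)\big)+\theta_j\|t\|^2\Big]\to-\infty\quad\text{whenever }\varepsilon_j\downarrow0,\ \ 0\le\theta_j=o(\varepsilon_j^r).\tag{8}$$

We show that (b) then holds for $u$ and $r$. Given $\varepsilon_j$ and $x_j'$ as in (b), put $\Lambda_j=\lambda/(1-\lambda'\varepsilon_j)$ for large $j$. Then

$$w+\Lambda_j\varepsilon_jw'+(0,0,t)=\Lambda_j(1,\varepsilon_ju,\tilde t),$$

where $\tilde t\in\mathbb R^m_+$ and $\|\tilde t\|\le\|t\|+O(1)$. Since $g$ is a cubic,

$$g(x'_j,\tilde t)\le g(\varepsilon_ju,\tilde t)+o(\varepsilon_j^r)(1+\|t\|^2)$$

uniformly in $t$. Multiply by $\Lambda_j^3$, which tends to $\lambda^3$, and apply (8) to the sequence $\Lambda_j\varepsilon_j$. This gives (b).

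**Step 4: the cases.** We verify (a) and (8) with a common $r$. In evaluating $\Phi$ we always put $Y_e=1$ and $Y_a=\tau\ge1$. We take $0<\varepsilon\le1$ and set to zero all variables not mentioned. The large variables supply $t$ in (8), the small ones supply $\varepsilon w'$, and the others supply $w$.

*Case 1: $b=a$.* By (7), $\eta_k=O(y_c)$. The monomials $Y_a^3$ and $Y_a^2Y_e$ are absent, so $Y_c=\varepsilon$ gives $\Phi=-\gamma\varepsilon\tau^2+O(\tau)$. Letting $\tau\to\infty$ proves (8) with $r=1$.

*Case 2: $a<b<e$.* Put $Y_b=s\ge0$ and $Y_c=\varepsilon$. Among the monomials in $Y_a,Y_b,Y_e,Y_c$, those divisible by $Y_a^2$ are absent, and so are $Y_aY_b^2$ and $Y_aY_bY_e$. Hence, for some $L>0$,

$$\Phi\le\tau(\alpha+L\varepsilon-\gamma\varepsilon s)+\beta_3s^3+\beta_2s^2+L(\varepsilon s^2+s+1),$$

where $\alpha,\beta_3,\beta_2$ are the coefficients of $Y_aY_e^2$, $Y_b^3$ and $Y_b^2Y_e$.

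By (7), we always have $\eta_k=O(y_c)$. If $(\beta_2,\beta_3)\ne(0,0)$, then $y_b^2=O(M)$ by (6). Multiplying this by (7) gives $\eta_k=O(y_c^2)$. There are four possibilities.

* *$\beta_2=\beta_3=0$.* Take $s=\kappa\tau$ with a small constant $\kappa>0$. Then $\Phi\le-\frac12\gamma\kappa\varepsilon\tau^2+O(\tau)$. Letting $\tau\to\infty$ proves (8) with $r=1$.

* *$\beta_3=0\ne\beta_2$.* Take $s=\kappa\varepsilon\tau$ with a small constant $\kappa>0$. Then $\Phi\le-\frac12\gamma\kappa\varepsilon^2\tau^2+O(\tau)$. Letting $\tau\to\infty$ proves (8) with $r=2$.

* *$\beta_3\ne0=\alpha$.* Take $s=(L+1)/\gamma$. Then $\Phi\le-\varepsilon\tau+O(1)$. The choice $\tau=N/\varepsilon$, with $N$ fixed but arbitrarily large, proves (8) with $r=2$.

* *$\alpha\beta_3\ne0$.* By (6), $y_a=O(M)$ and $y_b^3=O(M)$. Multiplying these two estimates by (7) gives $\eta_ky_a^3y_b^3=O(M^3)$, that is, $\eta_k=O(y_c^3)$. Take $s=(|\alpha|+L+1)/(\gamma\varepsilon)$. Then $\Phi\le-\tau+L'\varepsilon^{-3}$ for a constant $L'>0$. For $\tau=(L'+1)\varepsilon^{-3}$ we obtain $\Phi\le-\varepsilon^{-3}$ and $\|t\|^2=O(\varepsilon^{-6})$. This proves (8) with $r=3$. Two indices are large here, so $m\ge2$.

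*Case 3: $b\ge e$.* From (7) and $1=O(M)$ we get $\eta_ky_a^2=O(M^2)$, so $\eta_k=O(y_b^2y_c^2)$. Among the monomials in $Y_a,Y_e,Y_b,Y_c$ that contain $Y_a$, only $Y_aY_bY_c$ and $Y_aY_c^2$ can occur. There are two possibilities.

* *$b$ is not small.* Then $\eta_k=O(\|x_k\|^2)$. Put $Y_b=1$ and $Y_c=\varepsilon$. Then $\Phi=-\gamma\varepsilon\tau+O(\varepsilon^2\tau+1)$. The choice $\tau=N/\varepsilon$ proves (8) with $r=2$.

* *$b$ is small.* Then $\eta_k=O(\|x_k\|^4)$. Put $Y_b=\varepsilon$. If $c\ne b$, put also $Y_c=\kappa\varepsilon$ with a small constant $\kappa>0$. Then $\Phi\le-\gamma'\varepsilon^2\tau+O(1)$ for some $\gamma'>0$. The choice $\tau=N/\varepsilon^2$ proves (8) with $r=4$. $\square$

### 4.2 The existence theorem

Given a convex body $C$ and $\bar c\in C$, we denote the tangent cone and the distance to $C$ by

$$T\doteq\overline{\operatorname{cone}}(C-\bar c),\qquad\rho(w)\doteq\operatorname{dist}(\bar c+w,C).$$

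By convexity, $\rho(\varepsilon u)=o(\varepsilon)$ for every $u\in T$. If $u\in\operatorname{int}T$, then $\rho(\varepsilon u)=0$ for small $\varepsilon>0$.

**Definition 4.3.** A number $r>1$ is a *critical order* at $\bar c\in\operatorname{bd}C$ if both of the following hold:

$$\liminf_{w\to0,\ w\in(\operatorname{bd}T)\setminus\{0\}}\frac{\rho(w)}{\|w\|^r}<+\infty,\tag{9}$$

$$\liminf_{\varepsilon\downarrow0}\frac{\rho(\varepsilon u)}{\varepsilon^r}>0\quad\text{for some }u\in T.\tag{10}$$

For instance, if $C$ agrees with $\{y\ge|x|^p\}$ near the origin of the plane, where $p>1$, then $p$ is the only critical order there. A polytope has no critical orders. Set

$$\mathcal R_1\doteq\{2,4\},\qquad\mathcal R_m\doteq\{2,3,4\}\quad(m\ge2).$$

**Theorem 4.4.** *Let $C\subseteq\mathbb R^n$ be a convex body and $m\ge1$. Assume that, at every boundary point of $C$, the tangent cone is polyhedral and no element of $\mathcal R_m$ is a critical order. Then $C\times\mathbb R^m_+$ and all its affine images have $(FW_3)$.*

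*Proof.* Let $f$ be a cubic with finite infimum $\mu$ on $C\times\mathbb R^m_+$. Take a minimizing sequence $(c_k,t_k)$ with $c_k\to\bar c$, and put $\nu=\inf_{t\ge0}f(\bar c,t)$. If $\nu=\mu$, Theorem 2.1 provides a minimizer.

Suppose that $\nu>\mu$, and set

$$g(x,t)=f(\bar c+x,t)-\nu,\qquad x_k=c_k-\bar c,\qquad\delta=(\nu-\mu)/2 .$$

Then $g(0,\cdot)\ge0$ on $\mathbb R^m_+$. For large $k$ we have $g(x_k,t_k)\le-\delta$, and so $x_k\ne0$. As in the proof of [6, Theorem 4.1], we use points of least norm: we replace $t_k$ by a least-norm element of $\{t\ge0:g(x_k,t)\le-\delta\}$.

Since $g$ is bounded below on $(C-\bar c)\times\mathbb R^m_+$, every pair $(u,r)$ satisfying Proposition 4.2(b) satisfies the inequality in (10). In particular, such a pair has $r\ne1$.

If $\bar c\in\operatorname{int}C$, then $\rho$ vanishes near zero. In that case Proposition 4.2, with $T=\mathbb R^n$ and $\eta_k=0$, already gives a contradiction. So $\bar c\in\operatorname{bd}C$.

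We have $\|t_k\|\to\infty$, since a cluster point $t$ would satisfy $g(0,t)\le-\delta$. We may assume that $t_k/\|t_k\|\to v$. Let $g_i$ be the homogeneous part of degree $i$ of $g$. Then $g_3(0,\cdot)\ge0$ on $\mathbb R^m_+$, and

$$-\delta\ge g(x_k,t_k)=g_3(0,t_k)+\|t_k\|^2\big(g_2(0,v)+o(1)\big).$$

It follows that $g_3(0,v)=0$ and $g_2(0,v)\le0$. Since $g(0,\tau v)\ge0$ for all $\tau\ge0$, in fact $g_2(0,v)=0$.

Write $\nabla g_3(0,v)=(\xi,\zeta)\in\mathbb R^n\times\mathbb R^m$. The polynomial $\tau\mapsto g(x,t+\tau v)$ has degree at most two, and its coefficient of $\tau^2$ is $\langle\xi,x\rangle+\langle\zeta,t\rangle$. Taking $x=0$ shows that $\zeta\ge0$. Moreover, uniformly for bounded $x$,

$$\nabla g(x,t_k)=\|t_k\|^2\big((\xi,\zeta)+o(1)\big).\tag{11}$$

We claim that $\xi\ne0$. If $k$ is large, $\zeta_i>0$ and $(t_k)_i>0$, then by (11) a slight decrease of $(t_k)_i$ lowers both $g$ and the norm. This is impossible, so $\langle\zeta,t_k\rangle=0$ for large $k$.

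If $\xi=0$, the function $\tau\mapsto g(x_k,t_k+\tau v)$ is therefore affine. It is bounded below on $\mathbb R_+$, so it is nondecreasing, and $g(x_k,t_k-v)\le-\delta$. But for large $k$ the vector $t_k-v$ is nonnegative and shorter than $t_k$. This contradiction proves the claim.

Let $d_k=\operatorname{dist}(x_k,\operatorname{bd}T)\le\|x_k\|$, and put $\hat x_k=x_k-d_k\xi/\|\xi\|$. Then $\hat x_k\in T$ and $\|\hat x_k\|\le2\|x_k\|$. By (11), for large $k$,

$$g(\hat x_k,t_k)+\tfrac12\|\xi\|\,d_k\|t_k\|^2\le g(x_k,t_k)\le-\delta .$$

Apply Proposition 4.2 to $\hat x_k$, with $\eta_k=\frac12\|\xi\|d_k$. Since $r=1$ is excluded, we obtain $r\in\mathcal R_m$ such that (10) holds and $d_k=O(\|x_k\|^r)$ along a subsequence.

Let $w_k\in\operatorname{bd}T$ be a nearest point to $x_k$. Along this subsequence $\|w_k\|/\|x_k\|\to1$, because $r\ge2$. Hence $\rho(w_k)\le d_k=O(\|w_k\|^r)$, which is (9). So $r$ is a critical order at $\bar c$, contrary to the assumption. $\square$

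## 5 Sharpness: infinite polygons and strictly convex bodies

We begin with one cubic for each exceptional order. The first two arise from the classical quartic example by moving a power into the constraints, a device also used in [12]. The third needs a second unbounded variable.

**Lemma 5.1.** *Let $p\in\mathcal R_m$ and $\kappa>0$. Suppose that $C\subseteq\{(x,y):y\ge\kappa|x|^p\}$ contains points $(x_k,\kappa x_k^p)$ with $x_k>0$ and $x_k\to0$. Then some cubic is positive on $C\times\mathbb R^m_+$ and has infimum zero there.*

*Proof.* By rescaling $y$ we may assume that $\kappa=1$. For $p\in\{2,4\}$, take

$$f=yt^2-2x^{p/2}t+1+y\ \ge\ (x^{p/2}t-1)^2+y .$$

This is positive, because $y=0$ forces $x=0$. At $(x_k,x_k^p)$ with $t=x_k^{-p/2}$, its value is $x_k^p\to0$.

For $p=3$ we have two variables $s,t\ge0$. Take

$$f=yt^2+t+s^3-3xst-xs+1+y,$$

and put $w=xs$. The arithmetic–geometric mean inequality gives $yt^2+t+s^3\ge3y^{1/3}st\ge3xst$. So if $w\le1$, then $f\ge1-w+y>0$, again because $y=0$ forces $x=0$.

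If $w>1$, then $0<x^3\le y$. Bounding $yt^2$ below by $x^3t^2$ and minimizing over $t$, we obtain

$$f\ge\frac{(w-1)^2(4w-1)}{4x^3}-(w-1)+y\ \ge\ \frac{3(w-1)^2}{4y}-(w-1)+y\ \ge\ \frac23\,y>0 .$$

At $(x_k,x_k^3)$ with $s=x_k^{-1}$ and $t=x_k^{-3}$, the value of $f$ is $x_k^3\to0$. $\square$

We now define two families of planar convex bodies. For $p>1$, let

$$A_p\doteq\operatorname{co}\Big(\{(0,0)\}\cup\{(\pm2^{-k},2^{-kp}):k=0,1,2,\dots\}\Big).$$

For $p>2$, give each dyadic rational $a=i/2^j\in(0,1)$, with $i$ odd, the weight $\omega(a)=2^{-j(p-1)}$. These weights are summable, and the dyadic rationals are dense. So

$$\psi(x)\doteq\sum_a\omega(a)\max\{x-a,0\}$$

is Lipschitz and strictly convex on $[0,1]$, with $\psi(0)=0$. Consequently

$$S_p\doteq\{(x,y):\ 0\le x\le1,\ \ \psi(x)\le y\le\psi(1)-\psi(1-x)\}$$

is a strictly convex body. Its boundary consists of the graph of $\psi$ and the reflection of that graph through the point $(\frac12,\frac12\psi(1))$.

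**Theorem 5.2.** *Let $C=A_p$ with $p>1$, or $C=S_p$ with $p>2$. Then:*

(a) *$C\times\mathbb R_+$ has $(FW_3)$ if and only if $p\notin\{2,4\}$;*

(b) *for $m\ge2$, $C\times\mathbb R^m_+$ has $(FW_3)$ if and only if $p\notin\{2,3,4\}$.*

*Proof.* **Failure for $p\in\mathcal R_m$.** Lemma 5.1 applies directly to $A_p$.

For $S_p$, the relation $\omega(a/2)=2^{-(p-1)}\omega(a)$ gives $\psi(x/2)=2^{-p}\psi(x)$ on $[0,1]$. So $\psi(x)/x^p$ is continuous, positive and invariant under halving on $(0,1]$. It therefore attains a minimum $\kappa>0$ along a sequence tending to zero, and Lemma 5.1 applies again.

**Attainment for $p\notin\mathcal R_m$.** Every closed convex cone in the plane is polyhedral. By Theorem 4.4, it suffices to show that no $r\ne p$ is a critical order. This holds at any boundary point where, for some $\gamma>0$ and both unit vectors $u\in\operatorname{bd}T$,

$$\rho(\varepsilon u)\ge\gamma\varepsilon^p\ \text{ for small }\varepsilon>0,\qquad\liminf_{\varepsilon\downarrow0}\frac{\rho(\varepsilon u)}{\varepsilon^p}<+\infty.\tag{12}$$

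Indeed, (9) then fails for $r>p$, and (10) fails for $r<p$.

*The set $A_p$.* Near each boundary point other than the origin it coincides with a polygon, so there is no critical order at such a point. At the origin, $T=\{y\ge0\}$. The inclusion $A_p\subseteq\{y\ge|x|^p\}$ gives $\rho(\pm\varepsilon,0)\ge(\varepsilon/2)^p$ for small $\varepsilon$. Also $\rho(\pm2^{-k},0)\le2^{-kp}$. This proves (12).

*The set $S_p$.* We prove (12) at every boundary point. By symmetry, it is enough to consider a one-sided tangent to the graph of $\psi$ at a point $x_0\in[0,1]$, directed into $[0,1]$. Let $I_\varepsilon$ be the open interval of length $\varepsilon$ that starts at $x_0$ in this direction. At its far end, the vertical gap between the graph and the tangent is

$$\Delta(\varepsilon)=\sum_{a\in I_\varepsilon}\omega(a)\,(\varepsilon-|a-x_0|).$$

Since $\psi$ is Lipschitz, $\Delta(\varepsilon)$ is comparable to the distance from the corresponding point of the tangent to $S_p$. So it suffices to prove the two estimates of (12) for $\Delta$.

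For the lower estimate, choose $j$ with $\varepsilon/8<2^{-j}\le\varepsilon/4$. The interval $I_{\varepsilon/2}$ contains a multiple of $2^{-j}$, whose weight is at least $2^{-j(p-1)}$. Hence

$$\Delta(\varepsilon)\ge(\varepsilon/8)^{p-1}\,\varepsilon/2 .$$

For the upper estimate, put $\varepsilon_j=2^{-j-2}$. For infinitely many $j$, the interval $I_{\varepsilon_j}$ contains no multiple of $2^{-j}$. This is clear if $x_0$ is dyadic. Otherwise, the positive number $\operatorname{dist}(2^jx_0,\mathbb Z)$ doubles with each step in $j$ as long as it is below $1/4$, so it is at least $1/4$ infinitely often.

For such $j$ and every $l>j$, the interval $I_{\varepsilon_j}$ contains at most $2^{l-j}$ multiples of $2^{-l}$. Since $p>2$,

$$\Delta(\varepsilon_j)\le\varepsilon_j\sum_{l>j}2^{l-j}\,2^{-l(p-1)}=O(\varepsilon_j^p).$$

This proves (12) and the theorem. $\square$

**Remark 5.3.** All the cylinders in Theorem 5.2 are asymptotically linear, so they have $(FW_2)$ by [6]. For cubics, two consequences are worth recording.

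First, semialgebraicity cannot be dropped from Corollary 3.4, and "smooth" cannot be replaced by "strictly convex" in Corollary 3.3. Indeed, $S_5\times\mathbb R^m_+$ has $(FW_3)$ for every $m$, although the boundary of $S_5$ contains no segment.

Second, $(FW_3)$ is not preserved by taking the product with a half-line, even among convex asymptotically linear sets: it holds on $S_3\times\mathbb R_+$ and fails on $S_3\times\mathbb R_+^2$.
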